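\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\V}[1]{V^{\mathrm{#1}}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\supp}{supp}

\title{Withdrawing Choice: The Cost of Early-Response Incentives in Patient--Provider Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the patient--provider matching model of Raman and Wiberg, menus are fixed in advance, partly so that no patient gains by responding late. A platform that may withdraw options but never add them preserves this incentive. We ask how much welfare the incentive itself costs. There are $M$ providers with total capacity $C$, and utilities are estimated to within $\eps$. We assume that patients have independent utility vectors with known distributions and respond in an order independent of those utilities. We construct a withdraw-only policy that comes within $O\big(\eps\sqrt{MC(1+\ln(C/M))}\big)$ of the best fully adaptive policy, for any number of patients, menu budget and response order. Conversely, there are markets with equal capacities and uniformly random order in which every policy with the early-response incentive loses $\Omega(\eps\sqrt{MC})$. With $c$ slots per provider, the worst-case cost of the incentive is therefore $\eps/\sqrt c$ per slot, up to a factor $O(\sqrt{1+\ln c})$. The corresponding cost of fixed menus, for even $M$, even $c\ge4$, $\eps\le1/20$ and a menu budget of at least two, is $\min\{\eps,1/\sqrt c\}$ up to the same factor. The policy combines van der Waerden's permanent inequality with a method for steering independent choices into a target set by deleting options before the choices are seen.
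\end{abstract}

\section{Introduction}
When a primary care provider leaves, a health system must rematch many patients whose preferences it knows only approximately. \citet{RW} model this as menu design. The platform sends each patient a list of providers, and patients respond one at a time, each taking their favorite listed provider who still has room. If utility estimates are accurate to $\eps$ and total capacity is $C$, then direct assignment (Offer-One) has regret at most $2\eps C$. The entire value of patient choice is thus of order $\eps C$ at most.

Raman and Wiberg give two reasons for fixing menus in advance. One is administrative. The other is their Proposition~1: a fixed menu can only lose options, so nobody benefits from delay. This second reason does not require a fixed menu. It applies equally to a platform that watches the responses and withdraws options, provided that it never adds any. \emph{How much welfare must a platform give up to keep the early-response incentive, and how much more does it give up by fixing its menus?}

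We answer both questions, up to the square root of a logarithm, for patients with independent preferences drawn from known distributions (Table~\ref{tab}). Suppose that every provider has $c$ slots. In the worst case, fixed menus lose the \emph{minimum} of $\eps$ and $1/\sqrt c$ per slot, while the early-response incentive costs only their \emph{product}. As capacities grow, withdraw-only menus therefore match the best adaptive policy up to a vanishing fraction of $\eps C$, however small $\eps$ is.

\begin{table}[h]
\centering
\begin{tabular}{lccl}
\toprule
Policy class & Lower bound & Upper bound & \\
\midrule
Offer-One & $\Omega(\eps)$ & $2\eps$ & Theorem~\ref{thm:fixed}\\
Fixed menus & $\Omega(\min\{\eps,1/\sqrt c\})$ & $O(\min\{\eps,\sqrt{\ln c/c}\})$ & Theorem~\ref{thm:fixed}\\
Withdraw-only, or early-response & $\Omega(\eps/\sqrt c)$ & $O(\eps\sqrt{\ln c/c})$ & Theorems~\ref{thm:lower}, \ref{thm:main}\\
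\bottomrule
\end{tabular}
\caption{Worst-case loss per slot against the best adaptive policy. The table takes independent patients, uniformly random order, an even number of providers, even $c\ge4$, a menu budget of at least two, and $\eps\le1/20$.}
\label{tab}
\end{table}

The difficulty is that one wasted slot can cost a constant, which is far more than $\eps$. The usual remedy for random demand, holding back some capacity, is then too expensive. Our policy instead steers the market to an \emph{exact} vector of provider loads. It can do so cheaply because unrestricted choices hit a well-chosen load vector with probability at least $(e\sqrt c)^{-M}$, where $M$ is the number of providers. The logarithm of this probability is small compared with $C=cM$.

The paper makes three contributions.
\begin{enumerate}
\item We prove lower bounds for fixed menus and for all early-response policies. In one family of markets, no fixed menu beats Offer-One, yet withdrawal recovers a $1-1/\sqrt c$ fraction of the omniscient gain over it.
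\item We show that independent choices can be steered into any target set of positive probability by deletions alone, and we bound the expected number of agents who lose their first choice.
\item We derive a withdraw-only policy, Prune, whose guarantee needs no stability, balance or slack condition on the market. Given a solution of the choice-based linear program, it runs in randomized time polynomial in the input size and $1/\eps$.
\end{enumerate}

\section{Literature Review}
We draw on work in menu design, assortment control and concentration of measure.

\subsection{Menu Design without Money}
\citet{RW} compare fixed menus with an omniscient benchmark. They show that regret of order $\eps C$ is unavoidable, that Offer-One attains this order, and that their SAM algorithm attains it under three structural conditions. We compare with the best policy that faces the same private information, which lets us distinguish policies below the scale $\eps C$. \citet{AS} and \citet{Shi} optimize randomized menus in continuum markets, and our linear program is a relaxation of the same kind. \citet{VS} characterizes when choice improves on a status quo in a task allocation model.

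\subsection{Assortment Control under Inventory Constraints}
The choice-based linear program is due to \citet{GIPD} and \citet{LvR}. For revenue maximization with inventories at least $c$, \citet{FNS} obtain a $1-1/\sqrt{c+3}$ fraction of its value adaptively. \citet{MSZ} obtain $1-O(\sqrt{\ln c/c})$ with a static calendar, and our upper bound for fixed menus uses the same familiar idea of scaling demand down. These errors are fractions of total value and do not shrink with $\eps$, so for $\eps\ll1/\sqrt c$ an error of this size can exceed the whole value of choice. Re-solving gives bounded loss when a fixed nondegenerate instance is scaled up \citep{JK}, with a constant that depends on the instance. We know of no earlier uniform bound of order $\eps\sqrt{\ln c/c}$ per slot, even for unrestricted adaptive policies. Irreversible removal of products is studied by \citet{EGLS}, for revenue under multinomial logit choice.

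\subsection{Concentration of Measure and Permanents}
The coupling of \citet{Marton} moves $n$ independent coordinates into a set of probability $Z$ with $O(\sqrt{n\ln(1/Z)})$ expected changes. The technique closest to ours is the online algorithm of \citet{EMM}, which builds on coin-flipping attacks going back to \citet{LLS}. We take from it the use of a log conditional probability as a potential, together with a threshold for intervening. That algorithm acts on a coordinate when it is reached, may inspect its value first, and chooses the replacement. Our platform must delete options irrevocably, without knowing who responds next or what they prefer, and the patient chooses the replacement. The concave penalty of Section~\ref{sec:prune} is our device for handling these restrictions.

Lemma~\ref{lem:vdw} is a known type of consequence of van der Waerden's inequality \citep{Ego,Fal}, obtained by matrix scaling as in \citet{LSW}. See \citet{Gur} and \citet{AO} for more general coefficient bounds.

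\section{Matching Model with Withdrawals}

\subsection{Model Primitives}
There are $N$ patients and $M$ providers. Provider $j$ has integer capacity $c_j\ge1$, and $C=\sum_jc_j$. The exit option, indexed by $0$, is always available. Patient $i$ has private utilities $\theta_{ij}\in[0,1]$ for $j=0,\dots,M$, with means $\hat\theta_{ij}$ and $|\theta_{ij}-\hat\theta_{ij}|\le\eps$, where $\eps>0$. Patients respond in an order $\sigma$ that is independent of the utilities. A responding patient sees a menu of at most $k$ providers with spare capacity and selects the best of these and exit. Ties are broken by a fixed ranking of the options. Welfare is total utility.

We add one assumption to the model of \citet{RW}, and it is in force throughout: \emph{the vectors $\theta_i$ are independent across patients, with known distributions}. The coordinates of one patient's vector may be arbitrarily correlated.

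\subsection{Policies and the Early-Response Incentive}
An \emph{adaptive} policy chooses each responder's menu from their identity, the earlier responses and its own randomness. A \emph{withdraw-only} policy maintains a current menu for every waiting patient, shows the responder their current menu, and never adds a provider to any menu. A \emph{fixed} menu is the special case in which a provider is removed only when full. \emph{Offer-One} is the fixed menu given by a maximum-weight assignment for the weights $\hat\theta_{ij}-\hat\theta_{i0}$.

Let $U_i(t)$ be the utility of patient $i$ when moved to position $t$, with the others kept in their relative order. An adaptive policy is an \emph{early-response} policy if $\E U_i(t)$ is nonincreasing in $t$ for every $i$. The expectation covers all randomness, so this is a weak requirement, which strengthens our lower bound. We write $\V{One}$, $\V{Fix}$, $\V{Wd}$, $\V{ER}$ and $\V{Ad}$ for the best expected welfare of Offer-One and of fixed, withdraw-only, early-response and adaptive policies.

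For a menu $S\subseteq[M]$ with $|S|\le k$, let $p_i^S(j)$ be the probability that patient $i$ selects $j\in S\cup\{0\}$, and let $u_i(S)=\E\max_{j\in S\cup\{0\}}\theta_{ij}$. The choice-based linear program is
\begin{equation}\label{eq:lp}
\LP=\max_{x\ge0}\Big\{\sum_{i,S}x_{iS}u_i(S):\ \sum_Sx_{iS}=1\ \ \forall i,\quad \sum_{i,S}x_{iS}p_i^S(j)\le c_j\ \ \forall j\in[M]\Big\}.
\end{equation}

\begin{proposition}[Withdrawal Preserves the Incentive]\label{prop:chain}
Under a withdraw-only policy, $U_i(t)$ is nonincreasing in $t$ for every realization of the utilities, the order and the policy's randomness. Moreover,
\[\V{One}\le\V{Fix}\le\V{Wd}\le\V{ER}\le\V{Ad}\le\LP.\]
\end{proposition}
\begin{proof}
The first claim follows the argument of \citet[Proposition~1]{RW}. For $t<t'$, the first $t-1$ responses are the same whether $i$ is placed at $t$ or at $t'$. The menu that $i$ sees at $t'$ is therefore a subset of the one seen at $t$. For the last inequality, let $x_{iS}$ be the probability that $i$ is shown $S$. This event is independent of $\theta_i$, so $x$ is feasible and its objective value is the policy's expected welfare. The other inequalities are inclusions between classes.
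\end{proof}

\section{Limits of Commitment and of Early Response}
We first determine what fixed menus lose, and then what every early-response policy must lose.

\subsection{The Cost of Fixed Menus}
\begin{theorem}[Fixed Menus]\label{thm:fixed}
Let every provider have capacity $c\ge2$.
\begin{enumerate}
\item[(i)] In every market, $\LP-\V{One}\le2\eps C$ and $\LP-\V{Fix}\le5C\sqrt{\ln c/c}$.
\item[(ii)] Let $M$ and $c\ge4$ be even, $k\ge2$ and $\eps\le1/20$. There is a market with $N=C$ and uniformly random order in which
\[
\V{Wd}-\V{Fix}\ge\frac{C}{120}\min\Big\{10\eps,\frac1{\sqrt c}\Big\}
\quad\text{and}\quad
\V{Wd}-\V{One}\ge\Big(1-\frac1{\sqrt c}\Big)\frac{\eps C}6 .
\]
In this market an omniscient platform earns at most $\V{One}+\eps C/6$ in expectation. If $\eps\le1/(10\sqrt c)$, then $\V{Fix}=\V{One}$.
\end{enumerate}
\end{theorem}
In the market of part (ii), flexible patients share two providers with patients who accept only one of them. Giving a choice to $d$ flexible patients gains order $\eps d$. It also makes demand fluctuate by order $\sqrt d$, and a constant fraction of the excess falls on patients with no alternative. Appendix~\ref{app:fixed} has the proof.

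\subsection{The Cost of the Incentive}
\begin{theorem}[Early-Response Lower Bound]\label{thm:lower}
There is an absolute constant $\gamma>0$ with the following property. For all $M,c,k\ge1$ and $\eps\le1/2$, some market with $M$ providers of capacity $c$, uniformly random order and sufficiently many patients satisfies
\[\V{Ad}-\V{ER}\ge\gamma\,\eps\sqrt{MC}.\]
\end{theorem}
Here the expected demand of high-value patients equals capacity. An adaptive policy waits for them and then gives the leftover slots, of order $\sqrt c$ per provider, to low-value patients. An early-response policy cannot favor late low-value patients. It must give away a constant share of these slots before it knows whether any will be left over. Appendix~\ref{app:lower} has the proof.

\section{The Prune Algorithm}\label{sec:prune}
We now match Theorem~\ref{thm:lower}, up to the logarithmic factor, with a withdraw-only policy.

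\subsection{Prune}
The algorithm takes initial menus $S_1,\dots,S_N$, integer target loads $0\le b_j\le c_j$ and a parameter $\eta\in(0,1/4]$. Let $J_i$ be the \emph{first choice} of patient $i$ in $S_i\cup\{0\}$. Write $p_i=p_i^{S_i}$ for its law and $a_i=1-p_i(0)$ for the probability that it is a provider. Let $\mathcal F\subseteq\{0,\dots,M\}^N$ consist of the assignments that give each provider $j$ exactly $b_j$ patients.

\textit{State:} Each patient has a nonempty \emph{live set} $A_i\subseteq\supp p_i$. The algorithm tracks
\[
Z(A)=\sum_{s\in\mathcal F\cap(A_1\times\dots\times A_N)}\ \prod_i\frac{p_i(s_i)}{p_i(A_i)},
\]
the probability that independent first choices, conditioned to be live, meet the target. Its initial value is $Z_0=\Pr[J\in\mathcal F]$. Let $z_{ij}$ be the value of $Z$ when $A_i$ is replaced by $\{j\}$. Replacing $A_i$ by a nonempty subset $T$ changes $Z$ to
\begin{equation}\label{eq:avg}
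z_i(T)=\frac1{p_i(T)}\sum_{j\in T}p_i(j)z_{ij}.
\end{equation}

\textit{Withdrawal rule:} With $\ln_+y=\ln\max\{y,1\}$, define the concave penalty
\[
\phi_i(x)=\int_0^x\psi_i(y)\,dy,\qquad \psi_i(y)=\min\Big\{\frac12,\ \eta\Big(1+\ln_+\frac{a_i}y\Big)\Big\},
\]
where $\psi_i(0)$ is defined by continuity. A \emph{test set} for $i$ is a nonempty proper subset of $A_i$ of one of the forms
\[
\{j\},\qquad A_i\setminus\{j\},\qquad A_i\setminus\{j\in A_i\setminus\{0\}:z_{ij}<r\}\quad(r\in\mathbb R).
\]
There are $O(k)$ test sets per patient. A test set $T$ \emph{passes} if
\begin{equation}\label{eq:test}
\ln z_i(T)-\ln z_i(A_i)>\phi_i\big(1-p_i(T)\big)-\phi_i\big(1-p_i(A_i)\big).
\end{equation}

\begin{algorithm}[h]
\caption{Prune}\label{alg}
\begin{algorithmic}[1]
\STATE Set $A_i\leftarrow\supp p_i$ for every patient $i$.
\WHILE{some patient has not responded}
\WHILE{some waiting patient $i$ has a test set $T$ that passes}
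\STATE $A_i\leftarrow T$
\ENDWHILE
\STATE Display the menu $A_i\setminus\{0\}$ to each waiting patient $i$, and wait for a response.
\STATE For the responder $i$, let $s_i$ be their selection if it lies in $A_i$, and any element of $A_i$ otherwise.
\STATE \emph{Book} $i$ at $s_i$ by setting $A_i\leftarrow\{s_i\}$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The exit option is never actually taken away. A patient who exits when $0\notin A_i$ is booked at some provider in $A_i$, and that slot stays empty. In all cases $s_i\in A_i$, and the patient's utility is at least $\theta_{i,s_i}$. If $J_i\in A_i$ when $i$ responds, then $s_i=J_i$. Otherwise we call $i$ \emph{displaced}.

\subsection{A General Displacement Bound}
Withdrawals raise $\ln Z$, while responses may lower it. The next lemma compares the two effects for one patient.

\begin{lemma}[One Response]\label{lem:step}
Let $(z_{ij})_{j\in A_i}$ be any nonnegative numbers such that $z_i(A_i)>0$ and no test set for $i$ passes. Put $d=1-p_i(A_i)$. Then $z_{ij}\ge z_i(A_i)/2$ for every $j\in A_i$. If $J_i\sim p_i$, and $s_i$ is any random element of $A_i$ that equals $J_i$ whenever $J_i\in A_i$, then
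\[
\phi_i(d)+\E\ln\frac{z_{i,s_i}}{z_i(A_i)}\ \ge\ \eta d-28\eta^2a_i .
\]
\end{lemma}
Concavity is what makes this work. Withdrawing mass $d$ has raised $\ln Z$ by at least $\phi_i(d)$. Displaced patients may all select the least helpful live option, which gives back about $d\,\phi_i'(d)$. For a linear penalty these amounts cancel to first order, but for ours the difference is about $\eta d$. The full proof is in Appendix~\ref{app:step}.

\begin{proposition}[Steering by Withdrawal]\label{prop:steer}
Let $\mathcal F$ be any set of assignments with $Z_0=\Pr[J\in\mathcal F]>0$. For every response order, Prune keeps $z_{ij}>0$ for every displayed option, ends with $s\in\mathcal F$, and satisfies
\[
\E[\text{number of displaced patients}]\le\frac{\ln(1/Z_0)}\eta+28\eta\sum_ia_i .
\]
\end{proposition}
\begin{proof}
Withdrawals increase $Z$, and by Lemma~\ref{lem:step} every live option has $z_{ij}\ge Z/2$ when menus are displayed. Hence $Z$ stays positive. At the end all live sets are singletons, so $Z=1$ and $s\in\mathcal F$.

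Let $d_i=1-p_i(A_i)$ just before $i$ responds, and let $R_i$ be the factor by which the booking of $i$ multiplies $Z$. By \eqref{eq:test}, the withdrawals from $A_i$ together raise $\ln Z$ by at least $\phi_i(d_i)$. Therefore
\[\ln(1/Z_0)\ge\sum_i\big(\phi_i(d_i)+\ln R_i\big).\]
The history before $i$ responds is independent of $\theta_i$. Given that history, $i$ is displaced with probability $d_i$, and Lemma~\ref{lem:step} applies. Taking expectations gives $\ln(1/Z_0)\ge\eta\sum_i\E d_i-28\eta^2\sum_ia_i$.
\end{proof}
The bound uses only first-choice probabilities and holds whatever live options the displaced patients select. It involves $\sum_ia_i$ in place of $N$, which keeps our final guarantee independent of the number of patients.

\subsection{Choosing the Initial Menus}
It remains to find valuable menus for which $Z_0$ is not too small. Define
\[
\Lambda=\sum_{j=1}^M\Big(1+\tfrac12\ln c_j\Big),\qquad\text{so that}\qquad 1\le\Lambda\le M\Big(1+\tfrac12\ln\frac CM\Big)\le C .
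\]
For a nonnegative matrix $w$ with columns $0,\dots,M$, let $P(w,b)$ be the sum of $\prod_iw_{i,s_i}$ over the assignments $s$ of rows to columns that use each column $j\ge1$ exactly $b_j$ times.

\begin{lemma}[Weight of Exact Assignments]\label{lem:vdw}
Let $q$ be a nonnegative matrix with row sums one and integer column sums $b_0,\dots,b_M$, where $b_j\le c_j$ for $j\ge1$. If $w\ge0$ is positive wherever $q$ is, then
\[\ln P(w,b)\ge\sum_{i,j:\,q_{ij}>0}q_{ij}\ln\frac{w_{ij}}{q_{ij}}-\Lambda .\]
\end{lemma}
With $w=q$, the lemma says that independent choices hit their expected loads with probability at least $e^{-\Lambda}$ when those loads are integers. With exponential weights, it rounds the linear program.

\begin{lemma}[Initial Menus]\label{lem:init}
Let $x$ be feasible for \eqref{eq:lp}, and let $f_i(S)$ be any real numbers. There are menus $S_i$ and integer loads $0\le b_j\le c_j$ such that
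\[\sum_if_i(S_i)+\ln Z_0\ge\sum_{i,S}x_{iS}f_i(S)-\Lambda .\]
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:init}.

\subsection{Performance of Prune}
\begin{theorem}[Withdraw-Only Menus Are Nearly Optimal]\label{thm:main}
In every market with independent patients, there is a deterministic withdraw-only policy whose expected welfare, for every response order, is at least
\[
\LP-43\,\eps\sqrt{C\Lambda}\ \ge\ \V{Ad}-43\,\eps\sqrt{MC\big(1+\tfrac12\ln(C/M)\big)} .
\]
Each patient receives utility within $4\eps$ of the best option on their initial menu.
\end{theorem}
\begin{proof}
Let $x$ be optimal for \eqref{eq:lp}, and put
\[\eta=\frac15\sqrt{\Lambda/C}\le\frac15,\qquad f_i(S)=\frac{\eta}{4\eps}u_i(S)-28\eta^2\big(1-p_i^S(0)\big).\]
Run Prune with the menus and loads of Lemma~\ref{lem:init}, for which $Z_0>0$. If provider $j$ is displayed to $i$, then $z_{ij}>0$. Booking $i$ at $j$ thus extends the earlier bookings to an assignment with loads $b$, so $j$ has spare capacity.

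Since $s_i\in\supp p_i$, the option $s_i$ is best in $S_i\cup\{0\}$ for some realization of the utilities. Hence $\hat\theta_{i,s_i}\ge\hat\theta_{i\ell}-2\eps$ for all $\ell\in S_i\cup\{0\}$, and $\theta_{i,s_i}\ge\theta_{i\ell}-4\eps$ in every realization. A displaced patient therefore loses at most $4\eps$, and the other patients get their first choices. By Proposition~\ref{prop:steer}, expected welfare is at least
\[
\sum_iu_i(S_i)-4\eps\Big(\frac{\ln(1/Z_0)}\eta+28\eta\sum_ia_i\Big)
=\frac{4\eps}\eta\Big(\sum_if_i(S_i)+\ln Z_0\Big).
\]
Feasibility of $x$ gives $\sum_{i,S}x_{iS}(1-p_i^S(0))\le C$. By Lemma~\ref{lem:init}, the right side is at least
\[\LP-4\eps\Big(28\eta C+\frac\Lambda\eta\Big)=\LP-42.4\,\eps\sqrt{C\Lambda}.\qedhere\]
\end{proof}

The quantities $z_{ij}$ are scaled permanents, and approximate values suffice.

\begin{proposition}[Running Time]\label{prop:time}
Suppose that an optimal solution of \eqref{eq:lp} is given, with rational $u_i(S)$ and $p_i^S$ on its support. A randomized withdraw-only policy achieves the guarantee of Theorem~\ref{thm:main} with a number of operations polynomial in the input size and $1/\eps$. Here arithmetic operations, comparisons, exponentials and logarithms have unit cost.
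\end{proposition}
The proof is in Appendix~\ref{app:time}. For fixed $k$, the program \eqref{eq:lp} itself has polynomial size.

\section{Discussion}
The results suggest two lessons for platform design.

\textbf{Insight \#1: The incentive can be much cheaper than the commitment.} When estimates are accurate and capacities are large, the worst-case loss of fixed menus far exceeds what is needed to discourage delay. A portal that can remove options avoids most of that loss and can still promise patients that waiting never helps.

\textbf{Insight \#2: A provider may need to leave a menu before it is full.} Under Prune, every option displayed to a patient is within $4\eps$ of every other. Redirecting a patient who still has such an alternative is cheap, whereas turning away a patient who has none can cost a constant.

\paragraph{Limitations:} We have not closed the factor $\sqrt{1+\ln c}$ between Theorems~\ref{thm:lower} and~\ref{thm:main}. Our constants are not optimized, and the bound of Theorem~\ref{thm:main} improves on $2\eps C$ for equal capacities only when they are in the thousands. For bounded capacities, Theorem~\ref{thm:lower} shows that no early-response policy improves on the order $\eps C$ in the worst case. We report no experiments. Finally, Prune needs independent patients with known distributions, and menus that can be updated between responses, so it gives up the administrative simplicity of a mailed list.

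\section{Conclusion}
For independent patients, a platform can keep the early-response incentive at a worst-case cost of order $\eps\sqrt{MC}$, up to the square root of a logarithm. Withdrawing options is enough to achieve this, and fixed menus are not. Removing the logarithm and allowing preferences to be correlated across patients remain open.

\appendix
\section{Proofs of the Limits}
Let $\Sigma_n$ denote a sum of $n$ independent uniform signs. We use $\E\Sigma_n^2=n$, $\E\Sigma_n^4=3n^2-2n$ and $\sqrt{n/2}\le\E|\Sigma_n|\le\sqrt n$ \citep{Sz}.

\subsection{Fixed Menus}\label{app:fixed}
\begin{proof}[Proof of Theorem~\ref{thm:fixed}(i)]
Let $x$ be optimal for \eqref{eq:lp}, and put $q_{ij}=\sum_Sx_{iS}p_i^S(j)$ and $U_0=\sum_i\hat\theta_{i0}$. Since $\theta_{ij}-\theta_{i0}\le\hat\theta_{ij}-\hat\theta_{i0}+2\eps$,
\[\LP\le U_0+\sum_i\sum_{j\ge1}q_{ij}(\hat\theta_{ij}-\hat\theta_{i0})+2\eps C .\]
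The matrix $q$ is a fractional assignment, so the double sum is at most the weight of the assignment used by Offer-One. Offer-One earns at least $U_0$ plus that weight in expectation. This proves the first bound.

For the second, put $\delta=\sqrt{3\ln c/c}$. We have $\LP-U_0\le C$, so empty menus suffice if $\delta\ge1/2$. Otherwise, independently for each patient, draw a menu from $x_i$ with probability $1-2\delta$, and use the empty menu with probability $2\delta$. The expected total utility of first choices is at least $\LP-2\delta C$.

Let $n_j$ count the first choices of provider $j$, and let $O=\sum_j(n_j-(1-\delta)c)_+$. Each $n_j$ is a sum of independent indicators with mean at most $(1-2\delta)c$. From $y_+\le e^{\delta y}/\delta$ and $e^\delta-1\le\delta+\frac23\delta^2$ we get
\[\E O\le\frac M\delta\exp\big((e^\delta-1)(1-2\delta)c-\delta(1-\delta)c\big)\le\frac M\delta e^{-c\delta^2/3}=\frac{M}{\delta c}.\]
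Let $B$ be the set of providers that end up full, and let $n(B)=\sum_{j\in B}n_j$. Every patient whose first choice is outside $B$ receives it, so $c|B|\le n(B)$. Hence $n(B)\le(1-\delta)c|B|+O\le(1-\delta)n(B)+O$, which gives $n(B)\le O/\delta$. Each of these $n(B)$ patients loses at most $1$. The expected loss against $\LP$ is at most $2\delta C+M/(3\ln c)\le5C\sqrt{\ln c/c}$, and some realization of the menus does at least as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(ii)]
\textbf{Instance.} Split the providers into pairs. Each pair has $c$ \emph{flexible} patients, who accept both providers, and $c/2$ \emph{dedicated} patients for each provider, who accept only that one. Utilities for acceptable providers are independent and uniform on $[\frac34-\eps,\frac34+\eps]$. Exit has utility $\frac14$, and other providers have utility $0$. It suffices to study one pair, which has $2c$ slots.

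The options available to a responder are independent of their utilities. Their expected utility is therefore $\frac14$, $\frac34$ or $\frac34+\frac\eps3$, according as zero, one or two acceptable providers are available. Offer-One matches everyone and earns $3c/2$. Even giving every patient their favorite provider gains only $\eps c/3$ over this in expectation, which is the omniscient bound.

\textbf{Fixed menus.} Suppose that $d\le c$ patients are offered two acceptable providers and that $m$ are offered none. Let $Q$ be the number left unmatched. The expected gain over Offer-One is at most $\eps d/3-\E Q/2$. We claim that $\E Q\ge\sqrt d/15$. This is clear if $m>c/4$, so assume $m\le c/4$.

Let $n_1,n_2$ count the first choices of the two providers, so that $n_1+n_2=2c-m$. Among the $n_j$ patients with first choice $j$, at least $c/4$ are dedicated and at most $c$ are flexible. So at least a fifth are dedicated. The last $(n_j-c)_+$ of the $n_j$ patients find $j$ full. Since the order is uniform and independent of the utilities,
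\[\E Q\ge m+\tfrac15\E\big[(n_1-c)_++(n_2-c)_+\big]\ge\tfrac15\E|n_1-c|.\]
Now $n_1$ is a constant plus $\Sigma_d/2$. By symmetry, $\E|n_1-c|\ge\frac12\E|\Sigma_d|\ge\sqrt{d/8}$, and the claim follows. By convexity in $d$, the gain is at most
\begin{equation}\label{eq:fixgain}
\frac{\eps d}3-\frac{\sqrt d}{30}\le\max\Big\{0,\frac{\eps c}3-\frac{\sqrt c}{30}\Big\}.
\end{equation}
The right side is zero when $\eps\le1/(10\sqrt c)$.

\textbf{Withdrawal.} Offer everyone their acceptable providers. Once $c/2$ flexible patients have selected a provider, withdraw it from the remaining flexible patients. Everyone is matched. Let $K$ be the number of flexible patients who respond after this withdrawal. Among all $c$ flexible patients, the number who prefer the withdrawn provider is $c/2+\mathrm{Binomial}(K,\frac12)$. It is also the larger of the two preference counts, which is distributed as $c/2+|\Sigma_c|/2$. Hence $\E K=\E|\Sigma_c|\le\sqrt c$, and the gain is at least $\eps(c-\sqrt c)/3$.

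Subtracting \eqref{eq:fixgain} leaves at least $\min\{\eps c/3,\sqrt c/30\}-\eps\sqrt c/3$. Because $c\ge4$ and $\eps\le1/20$, this is at least half of the minimum. Summing over the $C/(2c)$ pairs proves both inequalities.
\end{proof}

\subsection{Early-Response Policies}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Instance.} Exit has utility $\frac12$. Each provider has its own group of $2c$ \emph{high} and $L$ \emph{low} patients, who have utility $0$ for all other providers. A high patient values the group's provider at $\frac12+\eps\xi_i$, where the $\xi_i$ are independent uniform signs. A low patient values it at exactly $\frac12+\frac\eps2$. Put $\tau=2^{-12}$, and choose $L$ so that $\tau N$ is an integer.

Fix a group. Let $H$ count its positive signs, let $D=(c-H)_+$, and let $K$ be the number of its low patients that a policy matches. The group's gain over exit is at most
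\begin{equation}\label{eq:gain}
\eps\min\{H,c-K\}+\frac\eps2K=G-\frac\eps2|K-D|,\qquad\text{where } G=\eps c-\frac\eps2D .
\end{equation}
Since $H-c=\frac12\sum_i\xi_i$, we have $\E D=\frac14\E|\Sigma_{2c}|\ge\sqrt c/4$ and $(\E D^4)^{1/4}\le\frac12(12c^2)^{1/4}\le\sqrt c$.

\textbf{Adaptive welfare.} Subject to capacity, offer the provider to every high patient, and to low patients only after the group's last high patient has responded. This gains $G$ whenever at least $c$ low patients come after all high patients, an event whose probability tends to one as $L\to\infty$. By \eqref{eq:gain}, it now suffices to show that every early-response policy has $\rho:=\E|K-D|\ge\gamma'\sqrt c$ for an absolute $\gamma'>0$. The theorem then holds with $\gamma=\gamma'/4$ and $L$ large, since $M\sqrt c=\sqrt{MC}$.

\textbf{Early matches.} Call the first $\tau N$ positions \emph{early}, and let $K_1$ count the group's low patients matched there. Under uniform order, a low patient has $\E U_i(t)=\frac12+\frac\eps2\Pr[i\text{ is matched}\mid i\text{ has position }t]$. This probability must be nonincreasing in $t$, so
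\begin{equation}\label{eq:early}
\E K_1\ge\tau\,\E K\ge\tau(\sqrt c/4-\rho).
\end{equation}
Let $n$ be the number of the group's high patients who are early, and let $X$ be the sum of their signs. Let $B$ be the event that $n>c$ or $X<-\sqrt c$. We have
\[\E[n(n-1)]\le4c^2\tau^2,\qquad \E[X^2(X^2-1)]=3\,\E[n(n-1)]\le12c^2\tau^2 .\]
Both $n(n-1)$ and $X^2(X^2-1)$ are nonnegative, and on $B$ one of them is at least $c^2$. So $\Pr[B]\le16\tau^2$. H\"older's inequality gives $\E[D\ind_B]\le8\tau^{3/2}\sqrt c=\tau\sqrt c/8$. Since $K_1\le D+|K-D|$,
\[\E[K_1\ind_B]\le\tau\sqrt c/8+\rho .\]

Let $\kappa=\inf_{m\ge1}\Pr[\Sigma_m\ge\sqrt m]$. Each term is positive, so $\kappa>0$ by the central limit theorem. Condition on the order, the policy's randomness and the utilities of the early responders. These determine $K_1$ and $B$. Outside $B$, at least $c$ of the group's signs remain unrevealed. With probability at least $\kappa$ their sum is at least $\sqrt c$, and then $D=0$. Hence
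\[\rho\ge\E[K_1\ind_{D=0}]\ge\kappa\,\E[K_1\ind_{B^c}].\]
Combining the last two displays with \eqref{eq:early} gives $(2+1/\kappa)\rho\ge\tau\sqrt c/8$, as required.
\end{proof}

\section{Prune Proofs}
\subsection{One Response}\label{app:step}
\begin{proof}[Proof of Lemma~\ref{lem:step}]
We drop the index $i$ and write $p_j=p(j)$. If $a=0$, then $A=\{0\}$ and $d=0$, and the claim is trivial. Assume $a>0$. The function $\psi$ is nonincreasing with values in $[\eta,\frac12]$, and integration gives
\begin{equation}\label{eq:phi}
\phi(1)\le2\eta,\qquad \phi(w)\le\eta w\big(2+\ln(a/w)\big)\quad\text{for }0<w\le a .
\end{equation}
For $j\in A$, put $Y_j=1-z_j/z(A)$. By \eqref{eq:avg}, $\sum_{j\in A}p_jY_j=0$.

\textbf{Consequences of the failed tests.} Suppose that $A\setminus W$ is a test set, where $W\subseteq A$. Put $w=p(W)$ and $\Delta=\phi(d+w)-\phi(d)\le w<1$. The test does not pass, so
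\[\frac{\sum_{j\in W}p_jY_j}{1-d-w}=\frac{z(A\setminus W)}{z(A)}-1\le e^\Delta-1\le\frac{\Delta}{1-w}.\]
Since $1-d-w\le(1-d)(1-w)$, we obtain
\begin{equation}\label{eq:W}
\sum_{j\in W}p_jY_j\le(1-d)\big(\phi(d+w)-\phi(d)\big).
\end{equation}
This also holds for $W=\emptyset$ and $W=A$, where the left side is zero. Taking $W=\{j\}$ and using concavity gives
\begin{equation}\label{eq:h}
Y_j\le h:=(1-d)\psi(d)\le\tfrac12 ,
\end{equation}
which is the first claim. The failed test $T=\{j\}$ gives $1-Y_j\le e^{\phi(1)}\le e^{2\eta}\le1+3\eta$. Thus $Y_j\ge-3\eta$. This bound also holds when $A=\{j\}$, as then $Y_j=0$.

\textbf{Second moment.} Let $B$ be either $A\setminus\{0\}$ or $A\cap\{0\}$, and suppose that $p(B)\le a$. For $t\ge3\eta$, the set $W=\{j\in B:|Y_j|>t\}$ equals $\{j\in B:Y_j>t\}$, so \eqref{eq:W} applies to it. If $w=p(W)>0$, then concavity and \eqref{eq:phi} give
\[tw\le\phi(w)\le\eta w\big(2+\ln(a/w)\big).\]
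Hence $w\le ae^{2-t/\eta}$, and
\[\sum_{j\in B}p_jY_j^2\le9\eta^2a+a\int_{3\eta}^\infty2te^{2-t/\eta}\,dt=\Big(9+\frac8e\Big)\eta^2a\le12\eta^2a .\]
The condition $p(B)\le a$ always holds for $B=A\setminus\{0\}$. If it fails for $B=A\cap\{0\}$, then $0\in A$ and $p_0>a$. In that case the Cauchy--Schwarz inequality gives
\[p_0Y_0^2=\frac1{p_0}\Big(\sum_{j\in A\setminus\{0\}}p_jY_j\Big)^2\le\frac a{p_0}\cdot12\eta^2a\le12\eta^2a .\]
In all cases, $\sum_{j\in A}p_jY_j^2\le24\eta^2a$.

\textbf{Expected change.} We have $\ln(1-y)\ge-y-y^2$ for $y\le\frac12$. The event $J\notin A$ has probability $d$, and on it we use \eqref{eq:h}. This gives
\begin{equation}\label{eq:drift}
\E\ln(1-Y_s)\ge\sum_{j\in A}p_j(-Y_j-Y_j^2)-dh-dh^2\ge-24\eta^2a-dh-dh^2 .
\end{equation}
If $0\in A$ then $d\le a$, and if $0\notin A$ then $1-d\le a$. Either way,
\begin{equation}\label{eq:da}
d(1-d)\le\min\{a,d\}.
\end{equation}
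Let $x_0=ae^{1-1/(2\eta)}$, which is at most $2\eta a$ because $e^{1-y}\le1/y$ for $y>0$. The function $-y\psi'(y)$ equals $\eta$ on $(x_0,a)$ and vanishes almost everywhere else. Integration by parts gives $\phi(d)-d\psi(d)\ge\eta(\min\{a,d\}-x_0)$. Together with $\psi\ge\eta$ and \eqref{eq:da}, this yields
\begin{equation}\label{eq:net}
\phi(d)-dh=\phi(d)-d\psi(d)+d^2\psi(d)\ge\eta\big(\min\{a,d\}+d^2-x_0\big)\ge\eta d-2\eta^2a .
\end{equation}
Finally, $dh^2\le2\eta^2a$. For $0<d\le a$, this follows from $d(1+\ln(a/d))^2\le4a/e$. For $d>a$, it follows from $h=\eta(1-d)$ and \eqref{eq:da}. Adding $\phi(d)$ to \eqref{eq:drift} and using \eqref{eq:net} completes the proof.
\end{proof}

\subsection{Initial Menus}\label{app:init}
We use two published results. Every doubly stochastic $n\times n$ matrix has permanent at least $n!/n^n$ \citep{Ego,Fal}. A nonnegative matrix with the same support as a doubly stochastic matrix can be made doubly stochastic by positive row and column scalings \citep{SK}.

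\begin{proof}[Proof of Lemma~\ref{lem:vdw}]
Setting $w_{ij}=0$ wherever $q_{ij}=0$ does not increase $P(w,b)$, so assume that the supports agree. Let $n$ be the number of rows. Form $n\times n$ matrices $W$ and $Q$ by taking $b_j$ copies of the columns $w_{\cdot j}$ and $q_{\cdot j}/b_j$, respectively. Then $Q$ is doubly stochastic, and
\begin{equation}\label{eq:per}
P(w,b)=\per W\Big/\prod_{j=0}^Mb_j!\,.
\end{equation}
Write $W_{i\ell}=r_iD_{i\ell}t_\ell$ with $D$ doubly stochastic, and put $\beta=\sum_i\ln r_i+\sum_\ell\ln t_\ell$. Then $\per W\ge e^\beta n!/n^n$. Relative entropy is nonnegative, so, with sums over the common support,
\[\beta\ge\beta+\sum_{i,\ell}Q_{i\ell}\ln\frac{D_{i\ell}}{Q_{i\ell}}=\sum_{i,\ell}Q_{i\ell}\ln\frac{W_{i\ell}}{Q_{i\ell}}=\sum_{i,j}q_{ij}\ln\frac{w_{ij}}{q_{ij}}+\sum_{j=0}^Mb_j\ln b_j .\]
Put $g(m)=m^me^{-m}/m!$, with $g(0)=1$. Since $\sum_{j=0}^Mb_j=n$, we have shown that
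\[\ln P(w,b)\ge\sum_{i,j}q_{ij}\ln\frac{w_{ij}}{q_{ij}}+\sum_{j=0}^M\ln g(b_j)-\ln g(n).\]
The function $g$ is decreasing, so $g(b_0)\ge g(n)$. For $j\ge1$, Stirling's bound gives $g(b_j)\ge g(c_j)\ge1/(e\sqrt{c_j})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
For each patient $i$, put
\[q_{ij}=\sum_Sx_{iS}p_i^S(j),\qquad w_{ij}=\sum_Sx_{iS}p_i^S(j)e^{f_i(S)} .\]
Jensen's inequality gives $q_{ij}\ln(w_{ij}/q_{ij})\ge\sum_Sx_{iS}p_i^S(j)f_i(S)$ whenever $q_{ij}>0$. For each provider $j$, let $y_j=\sum_iq_{ij}$ and $b_j^+=\lceil y_j\rceil\le c_j$. Append to both $q$ and $w$ a dummy row with entry $b_j^+-y_j$ in column $j$ and the rest of its unit mass in column $0$. All column sums of $q$ are now integers, so Lemma~\ref{lem:vdw} gives
\[\ln P(w,b^+)\ge\sum_{i,S}x_{iS}f_i(S)-\Lambda .\]
Independently draw each menu $S_i$ from $x_i$, and draw a column for each dummy from its row. Let $b_j=b_j^+-1$ if dummy $j$ draws column $j$, and $b_j=b_j^+$ otherwise. Then $0\le b_j\le c_j$. Expanding the products shows that
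\[P(w,b^+)=\E\big[e^{\sum_if_i(S_i)}Z_0\big],\]
where $Z_0$ is computed for the drawn menus and loads. Some realization is at least as large as this mean.
\end{proof}

\subsection{Running Time}\label{app:time}
\begin{proof}[Proof of Proposition~\ref{prop:time}]
By \citet{JSV}, the permanent of a nonnegative matrix can be estimated within a factor $e^{\pm\delta}$, with failure probability $\zeta$, in time polynomial in the input size, $1/\delta$ and $\ln(1/\zeta)$. Bipartite matching decides whether a permanent is zero, so we may take an estimate to be zero exactly when the permanent is. By \eqref{eq:per}, this covers every $P(w,b)$ and every $z_{ij}$, with matrices of order at most $N+M$. The weights $e^{f_i(S)}$ have exponents of size $O(1+1/\eps)$ and can be rounded within the same tolerance. Suppose first that every estimate is accurate.

To find the initial menus and loads, fix the $N+M$ draws in the proof of Lemma~\ref{lem:init} one at a time. Each conditional expectation has the form $P(w',b^+)$. Choosing the draw with the largest estimate loses at most $2\delta$ in the logarithm.

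In Prune, estimate the $z_{ij}$ once per state, and evaluate all tests for $i$ from these estimates using \eqref{eq:avg}. Lemma~\ref{lem:step} applies to the estimates. At each withdrawal or booking, the true change in $\ln Z$ is within $2\delta$ of the estimated change. There are at most $Nk$ withdrawals and $N$ bookings.

With $\eta$ unchanged, the proof of Theorem~\ref{thm:main} therefore loses an additional $(4\eps/\eta)\cdot2\delta(Nk+2N+M)$. For $\delta=1/(100(Nk+2N+M))$, this is at most $0.4\,\eps\sqrt{C\Lambda}$.

Now choose $\zeta$ so that some estimate fails with probability at most $\eps/(10N)$. The policy is feasible and withdraw-only even then, because zeros are exact. Couple it with a run in which every failed estimate is replaced by the true value. Welfare lies in $[0,N]$, so failures cost at most $\eps/10$ in expectation. The total loss is at most $42.9\,\eps\sqrt{C\Lambda}$.
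\end{proof}
\end{document}
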